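# Lossless Rényi Divergence and Phase Transitions in Markov Switching Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when two Markov switching autoregressions have the same Rényi divergence rate whether or not the regime is observed. For Gaussian models of any dimension and lag order with common irreducible coefficients, we prove that hiding the regime costs nothing at an order $\alpha\ge1$ if and only if an $\alpha$-tilted model has a nonnegative Lyapunov exponent. This can happen for two stable models with finite variance, although Kullback–Leibler divergence is then always lost. For scalar first-order models we also find the rate in closed form on an interval on the other side of the threshold, which exhibits a second-order phase transition. Below order one, we construct two stationary models whose Chernoff information is unchanged by hiding the regime and whose divergence rate is not differentiable in $\alpha$.

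## I. Introduction

Markov switching models, cf. Hamilton (1989), let an unobserved finite Markov chain $\{X_t\}$ select the dynamics of an observed series. The basic example is
$$Y_t=\mu_{X_t}+\psi_{X_t}Y_{t-1}+\sigma_{X_t}\varepsilon_t,\qquad \varepsilon_t\sim N(0,1).\tag{1.1}$$
It has a stationary version when $E\log|\psi_{X_t}|<0$, so individual regimes may be explosive, cf. Francq and Zakoïan (2001).

For finite Markov chains, the Rényi divergence rate is given by the Perron root of a finite matrix, cf. Rached, Alajaji and Campbell (2001) and Anantharam (2017). Finite formulas for hidden chains are rare; one is the Rényi entropy of integer order in Breitner and Skorski (2017). Fuh, Fuh, Liu and Wang (2021) study the divergence rate for general hidden Markov models, including (1.1). Under regularity conditions, they express it through an eigenvalue of an infinite-dimensional operator, analytic in the order $\alpha$, and they compute an approximation to it. Fuh and Pang (2026) use the same eigenvalue to describe error exponents. Singular rates are known for some finite-alphabet hidden Markov measures that lack positivity, cf. Benoist et al. (2021).

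By data processing, the rate for $\{Y_t\}$ is at most the explicit rate for $\{(X_t,Y_t)\}$. We ask when the two are equal. With Gaussian noise one expects strict inequality, since a stationary path leaves the regime uncertain a positive fraction of the time.

This expectation is wrong. In (1.1), take $\psi_1=2$, $\psi_2=1/2$ and i.i.d. regimes, with regime 1 having probability $1/10$ in one model and $1/82$ in the other. Both models are stable with finite variance. Yet, whatever the common intercepts and noise variances, the two rates are equal exactly when $\alpha\ge2$. The reason is that the Rényi integral is carried by the paths of a tilted model. That model can be unstable, and at large amplitude $Y_t/Y_{t-1}$ reveals the regime.

There are three main results. First, Theorem 3.1 decides the question for all $\alpha\ge1$, in any dimension and lag order. Second, for (1.1), Theorem 3.4 gives a different finite formula on the stable side of the threshold, and shows that the rate has at least two singularities. Third, for $\alpha<1$, Theorem 3.5 shows that a strictly positive tilted exponent is necessary for equality, and sufficient when the noise variances are well separated. Proposition 4.1 then produces a first-order transition between two stationary models. All transition probabilities and densities in these results are strictly positive.

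The transitions resemble those of pinning models, cf. Giacomin (2007). A minimum over a half-line of tilts, with a second-order transition, appears for reflected random walks in Gröger, Jaerisch and Kesseböhmer (2026). A first-order transition caused by escape to infinity appears for drifted Brownian motion in Nyawo and Touchette (2016) and Budway, Sasada and Shkolnikov (2026). These works do not concern hidden regimes, and we do not use their results.

The paper proceeds as follows. Section II represents the loss as an exponential functional of the tilted model. Section III proves the main results. Section IV gives examples, Section V discusses computation, and Section VI concludes.

## II. Markov Switching Models

### A. The model and its tilt

Let $X_t\in\{1,\dots,d\}$ with $d\ge2$, let $Y_t\in\mathbf R^m$, and let $U_t=(Y_t,\dots,Y_{t-k+1})\in\mathbf R^{mk}$. Fix $m\times mk$ matrices $\Psi_j$ with companion matrices $A_j$, and consider
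$$Y_t=\Psi_{X_t}U_{t-1}+\xi_t,\qquad\text{that is,}\qquad U_t=A_{X_t}U_{t-1}+(\xi_t,0,\dots,0).\tag{2.1}$$
A *model* consists of a strictly positive transition matrix for $\{X_t\}$ and a nondegenerate Gaussian density, of arbitrary mean, for each regime. Given the regimes, the $\xi_t$ are independent, and $\xi_t$ has the density of regime $X_t$. The *exponent* of a model is the almost sure limit of $n^{-1}\log\|A_{X_n}\cdots A_{X_1}\|$.

We assume the following throughout.

**Condition C.**

- C1. $P=(p_{ij},f_j)$ and $Q=(q_{ij},g_j)$ are different models.
- C2. The $A_j$ are distinct and invertible, and have no common invariant subspace other than $0$ and $\mathbf R^{mk}$.
- C3. Either $f_j=g_j$ for all $j$, or some $\Psi_i-\Psi_j$ has rank $m$.

When $m=1$, C3 follows from C2. For (1.1), C2 says that the $\psi_j$ are distinct and nonzero.

As in Douc, Moulines and Rydén (2004), we condition on $U_0=u_0$. We take $X_0=1$; any other law of $X_0$ changes the densities by factors bounded above and below. Write $p(x,y)$ for the density of $(X_{1:n},Y_{1:n})$, $p_n(y)$ for that of $Y_{1:n}$, and $p(x|y)$ for the posterior, and similarly for other models. The letters $c,C$ denote positive constants independent of $n$, and $\asymp$ means equality up to such constants. Put
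$$Z_n=\int p_n^\alpha q_n^{1-\alpha}\,dy,\qquad D^n_\alpha=\frac{\log Z_n}{\alpha-1}.$$
Let $\bar D^n_\alpha$ be the same divergence for $(X_{1:n},Y_{1:n})$. At $\alpha=1$ both are Kullback–Leibler divergences. We use the data processing inequality $D_\alpha^n\le\bar D_\alpha^n$ and monotonicity in the order, cf. van Erven and Harremoës (2014).

**Definition 2.1.** The order $\alpha$ is *lossless* if $\bar D^n_\alpha-D^n_\alpha=o(n)$. It is *lossy* if $\liminf_n n^{-1}(\bar D^n_\alpha-D^n_\alpha)>0$.

Let $\mathcal I$ be the set of $\alpha>0$ for which all $c_j=\int f_j^\alpha g_j^{1-\alpha}$ are finite. It is an open interval containing $(0,1]$. For $\alpha\in\mathcal I$, let $\lambda=\lambda(\alpha)$ and $h$ be the Perron root and right eigenvector of
$$B_{ij}=p_{ij}^\alpha q_{ij}^{1-\alpha}c_j .$$
The *tilted model* $R_\alpha$ has transitions $r_{ij}=B_{ij}h_j/(\lambda h_i)$ and Gaussian densities $f_j^\alpha g_j^{1-\alpha}/c_j$. Denote its exponent by $\gamma(\alpha)$. Then $R_1=P$, and
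$$p(x,y)^\alpha q(x,y)^{1-\alpha}=\lambda^n\,\frac{h_{x_0}}{h_{x_n}}\,r(x,y).\tag{2.2}$$
Hence $\bar D^n_\alpha/n\to(\alpha-1)^{-1}\log\lambda(\alpha)$ for $\alpha\neq1$.

### B. Representation of the loss

Define $H_n(y)=\sum_xp(x|y)^\alpha q(x|y)^{1-\alpha}$. It is at least 1 for $\alpha>1$ and at most 1 for $\alpha<1$. Summing (2.2) over $x$ gives, uniformly in $u_0$ and $y$,
$$p_n^\alpha q_n^{1-\alpha}\asymp\lambda^n r_n/H_n,\qquad Z_n\asymp\lambda^nE_{R_\alpha}[1/H_n].\tag{2.3}$$

**Lemma 2.2.** For $\alpha\in\mathcal I\setminus\{1\}$ there is a $[0,1]$-valued function $\eta$, jointly continuous in $\alpha$ and its arguments, such that
$$|\log H_n|\ge S_{n-2},\qquad\text{where } S_n=\sum_{t=1}^n\eta_t,\quad \eta_t=\eta(U_{t-1},Y_t,Y_{t+1}).$$
Moreover, $\eta_t>0$ unless $(U_t,Y_{t+1})$ lies in a fixed Lebesgue null set.

*Proof.* Condition the posterior $p(\cdot|y)$ on all regimes except $x_t,x_{t+1}$, with $x_{t-1}=a$ and $x_{t+2}=b$. The probability of $(x_t,x_{t+1})=(i,j)$ is then proportional to
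$$p_{ai}p_{ij}p_{jb}\,f_i(y_t-\Psi_iu_{t-1})\,f_j(y_{t+1}-\Psi_ju_t).$$
Call this law $\pi$, let $\pi'$ be its analogue under $Q$, and put $H_{ab}=\sum\pi^\alpha\pi'^{1-\alpha}$. Define $\eta=\min\{1,\frac13\min_{a,b}|\log H_{ab}|\}$.

Take the blocks $\{t,t+1\}$ with $1\le t\le n-2$ and $t$ in one residue class modulo 3. Given the remaining regimes, these blocks are independent under both posteriors. In $H_n$, sum first over the blocks and then over the remaining regimes. All the resulting Rényi sums lie on the same side of 1, so $|\log H_n|\ge3\sum\eta_t$, the sum being over that class. Averaging over the three classes proves the inequality.

Put $L_{ij}=\log(p_{ij}/q_{ij})$ and $\ell_j=\log(f_j/g_j)$. If $\eta_t=0$, then for some $a,b$ the quantity
$$L_{ai}+L_{ij}+L_{jb}+\ell_i(y_t-\Psi_iu_{t-1})+\ell_j(y_{t+1}-\Psi_ju_t)\tag{2.4}$$
does not depend on $(i,j)$.

Suppose first that all $\ell_j$ vanish. Then $L_{ij}=\beta_i+\beta_j'$ for some vectors $\beta,\beta'$, and substitution in (2.4) shows that $\beta_i+\beta_i'$ is constant. Thus $p_{ij}=Cq_{ij}e^{\beta_i-\beta_j}$. Summing over $j$ shows that $e^{-\beta}$ is a positive eigenvector of $(q_{ij})$, hence constant. This gives $P=Q$, so in this case $\eta$ never vanishes.

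Suppose next that some $\ell_j\ne0$. We claim that one of the polynomials $\ell_j(y-\Psi_ju)-\ell_{j'}(y-\Psi_{j'}u)$ is nonconstant in $(u,y)$. If not, apply this to the pair in C3, whose two arguments vary independently. Then one $\ell_j$ is constant, hence all are, and hence all vanish. By (2.4), $\eta_t=0$ forces the nonconstant polynomial to take one of finitely many values at $(u_t,y_{t+1})$. This defines a null set. ∎

**Lemma 2.3.** Under any model with negative exponent, $Ee^{-S_n}\le Ce^{-cn}$.

*Proof.* For large $L$ we have $\max_iE_i\log\|A_{X_L}\cdots A_{X_1}\|<0$. Hence $\max_iE_i\|A_{X_L}\cdots A_{X_1}\|^s<1$ for some $s\in(0,1]$. Replacing $L$ by a multiple, we may assume $L>k$ and
$$E_{i,u}|U_L|^s\le\tfrac12|u|^s+b$$
for some $b>0$. Since $(U_{L-1},Y_L)$ has a density, Lemma 2.2 and compactness give $E_{i,u}e^{-\eta_{L-1}}\le1-c$ for $|u|^s\le4b$.

Put $V(u)=1+\delta|u|^s$ with $\delta=c/(6b)$. Then $E_{i,u}[e^{-\eta_{L-1}}V(U_L)]$ is at most $1-c/2$ if $|u|^s\le4b$, and at most $1+\frac34\delta|u|^s$ otherwise. In both cases it is at most $\theta V(u)$ for a fixed $\theta<1$. Iteration gives $Ee^{-S_{lL}}\le\theta^lV(u_0)$. ∎

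The next lemma says that a nonnegative exponent reveals the regimes, even to an observer who uses the wrong model. Step 1 adapts the subspace argument of Furstenberg (1963). Its last part is a form of the necessity of a negative exponent in Bougerol and Picard (1992).

**Lemma 2.4.** If a model $R$ has exponent $\gamma\ge0$, then $E_R[-\log q(X_{1:n}|Y_{1:n})]=o(n)$ for every model $Q$.

*Proof. Step 1.* Take the stationary two-sided regime chain of $R$, and put $\Pi_0=\mathrm{Id}$ and $\Pi_l=A_{X_0}A_{X_{-1}}\cdots A_{X_{1-l}}$. Let $\mathcal V$ be the random space of row vectors $v$ with $\sum_l|v\Pi_l|^2<\infty$. We claim that
$$\Pr(v\in\mathcal V)=0\quad\text{for every }v\neq0.\tag{2.5}$$

Suppose not. Consider the deterministic subspaces $F$ of the largest dimension at which $\Pr(F\subset\mathcal V)>0$ is possible, and put $\phi(i,F)=\Pr(F\subset\mathcal V\mid X_1=i)$. The events for distinct $F$ are almost surely disjoint. Hence $\sum_F\phi(i,F)\le1$, and $\phi$ attains a positive maximum at some $(i,F)$. Since the $A_j$ are invertible and
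$$\phi(i,F)=\sum_j\Pr(X_0=j\mid X_1=i)\,\phi(j,FA_j),$$
every $(j,FA_j)$ is also a maximizer. So on $\{X_1=i\}$ the martingale
$$\Pr(F\subset\mathcal V\mid X_1,\dots,X_{1-l})=\phi(X_{1-l},F\Pi_l)$$
is a positive constant. By Lévy's zero–one law that constant is 1.

The laws of $(X_0,X_{-1},\dots)$ given the different values of $X_1$ are equivalent. Therefore $\{v:v\in\mathcal V\text{ a.s.}\}$ is a nonzero subspace invariant under every $A_j$. By C2, applied to its annihilator, it is the whole space. Thus $\Gamma=\sum_l\Pi_l\Pi_l^{\top}$ is almost surely finite.

Let $\Gamma_t$ be the same matrix built from $(X_{-t},X_{-t-1},\dots)$. Then
$$A_{X_0}\Gamma_1A_{X_0}^\top=\Gamma-\mathrm{Id}\preceq(1-1/\|\Gamma\|)\,\Gamma .$$
Iterating and using $\Gamma_l\succeq\mathrm{Id}$, we get $\|\Pi_l\|^2\le\|\Gamma\|\exp(-\sum_{t<l}1/\|\Gamma_t\|)$. The ergodic theorem gives $2\gamma\le-E[1/\|\Gamma\|]<0$. This contradiction proves (2.5).

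*Step 2.* Fix $v\ne0$. Given the regimes, each block of $k$ innovations adds to the state a Gaussian vector with covariance at least $c\,\mathrm{Id}$. So $vU_t$ is conditionally Gaussian, with variance at least
$$c\sum_{0\le l\le t-k,\ k\mid l}|vA_{X_t}\cdots A_{X_{t-l+1}}|^2\ \ge\ c'\sum_{0\le l\le t-k}|vA_{X_t}\cdots A_{X_{t-l+1}}|^2 .$$
The law of $X_{1:t}$ is at most a constant times its stationary law. By (2.5), the variance tends to infinity in probability, and so does $|vU_t|$. In particular, $|(\Psi_i-\Psi_j)U_t|\to\infty$ in probability for $i\ne j$.

*Step 3.* Changing one regime changes the $Q$-probability of a regime path by a bounded factor. Expanding $1/q(x|y)=\sum_{x'}q(x',y)/q(x,y)$ therefore gives
$$-\log q(X_{1:n}|Y_{1:n})\le\sum_{t=1}^n\log\Big(1+C\sum_{j\ne X_t}\frac{g_j\big(\xi_t+(\Psi_{X_t}-\Psi_j)U_{t-1}\big)}{g_{X_t}(\xi_t)}\Big).$$
The $t$-th term tends to 0 in probability by Step 2. It is at most $C(1+|\xi_t|^2)$, so the terms are uniformly integrable and their means tend to 0. ∎

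## III. Rényi Divergence

Section III-A treats the general model at orders $\alpha\ge1$. Sections III-B and III-C treat the first-order model (1.1).

### A. The lossless orders

**Theorem 3.1.** Under Condition C, an order $\alpha\in\mathcal I$ with $\alpha\ge1$ is lossless if $\gamma(\alpha)\ge0$, and lossy if $\gamma(\alpha)<0$.

*Proof.* Let $\alpha>1$. If $\gamma(\alpha)<0$, then (2.3) and Lemmas 2.2 and 2.3 give $Z_n\le C\lambda^ne^{-cn}$, so $\alpha$ is lossy.

For the converse, let $R'$ be any model with nonnegative exponent, with the innovation densities of $R_\alpha$ and transitions $r'_{ij}$. Since $p(x|y)\le1$,
$$\frac{p_n(y)^\alpha q_n(y)^{1-\alpha}}{r_n'(y)}\ge\frac{p(x,y)^\alpha q(x,y)^{1-\alpha}}{r'(x,y)}\;q(x|y)^{\alpha-1}\,r'(x|y).$$
The $R'$-mean of the left side is $Z_n$. Apply Jensen's inequality, then (2.2), and then Lemma 2.4 to both posteriors. This gives
$$\log Z_n\ge n\log\lambda-E_{R'}\sum_{t=1}^n\log\frac{r'_{X_{t-1}X_t}}{r_{X_{t-1}X_t}}-o(n).\tag{3.1}$$
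If $\gamma(\alpha)\ge0$, we may take $R'=R_\alpha$, and $\alpha$ is lossless.

For $\alpha=1$, the loss is $E_P\log[p(X|Y)/q(X|Y)]$. If $\gamma(1)\ge0$, it is $o(n)$ by Lemma 2.4. If $\gamma(1)<0$, bound the divergence between the posteriors below by their divergence of order $1/2$. Lemma 2.2 at that order and Lemma 2.3 show that the loss is at least
$$2E_PS_{n-2}\ge-2\log E_Pe^{-S_{n-2}}\ge cn-C.\qquad ∎$$

**Remark.** In (1.1) with an explosive regime, the assumption of common coefficients is forced. Suppose that $|\psi_i|>1$ and that $Q$ used a coefficient $\psi_j'\ne\psi_j$. Given the regime path $(i,\dots,i,j)$, the Kullback–Leibler divergence is at least $c\operatorname{Var}Y_{n-1}\ge c'|\psi_i|^{2n}$. This path has weight at least $c^n$, so $\bar D^n_\alpha/n\to\infty$ for every $\alpha>1$.

### B. An exact formula in the lossy range

From now on $m=k=1$ and $\Psi_j=\psi_j$. We add one condition.

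- C4. $\min_j|\psi_j|<1<\max_j|\psi_j|$.

Let $\rho(\alpha,s)$ be the Perron root of $(B_{ij}|\psi_j|^s)$. Then $\kappa(s)=\rho(\alpha,s)/\lambda(\alpha)$ is the Perron root of $(r_{ij}|\psi_j|^s)$. Let $e(s)$ be its right eigenvector with $e_1(s)=1$, so that $e(0)\equiv1$. These objects are analytic in $(\alpha,s)$.

By the usual differentiation formulas, $\partial_s\log\rho$ and $\partial_s^2\log\rho$ are the asymptotic mean and variance of $\sum\log|\psi_{X_t}|$ under the transition matrix
$$r^{(s)}_{ij}=\frac{r_{ij}|\psi_j|^se_j(s)}{\kappa(s)e_i(s)} .$$
In particular, $\partial_s\log\rho(\alpha,0)=\gamma(\alpha)$. The variance is positive, because all self-transitions are allowed and $|\psi_j|$ is not constant. By C4, $\rho\to\infty$ as $s\to\pm\infty$. Hence $\rho(\alpha,\cdot)$ has a unique minimizer $s(\alpha)$, which is analytic and has the sign of $-\gamma(\alpha)$. Put
$$\Lambda_\infty(\alpha)=\min_{s\ge0}\log\rho(\alpha,s).$$

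To separate the paths that return from those that escape, define
$$T_n(M)=\int_{|y_0|\le M,\ |y_n|\le M}p_n^\alpha q_n^{1-\alpha}\,dy_0\cdots dy_n,\qquad \Lambda_{\rm loc}(\alpha)=\sup_M\lim_n\frac1n\log T_n(M).$$
The following proposition is proved in the Appendix.

**Proposition 3.2.** Under C1–C4, $\Lambda_{\rm loc}$ and $\Lambda(\alpha)=\lim n^{-1}\log Z_n$ are well defined, finite and convex on $\mathcal I$, and
$$\Lambda=\max(\Lambda_{\rm loc},\log\lambda)\ \text{ for }\alpha<1,\qquad \Lambda=\max(\Lambda_{\rm loc},\Lambda_\infty)\ \text{ for }\alpha>1.$$
If $\alpha<1$ and both models have negative exponents, their stationary versions give the same limit.

We write $D_\alpha=\Lambda(\alpha)/(\alpha-1)$ for the divergence rate. Near a zero of $\gamma$, the following estimates hold.

**Lemma 3.3.** Let $\alpha_0\in\mathcal I\setminus\{1\}$ and $\gamma(\alpha_0)=0$. There is $\epsilon>0$ such that, for $|\alpha-\alpha_0|<\epsilon$ and $0<s<\epsilon$,
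$$E_{R_\alpha}e^{-S_n}\le C\kappa(s)^n,\qquad E_{R_\alpha}e^{S_n}\ge c\,\kappa(-s)^n .$$

*Proof.* Let $\mathbf R$ be the transition operator of $(X_t,Y_t)$ under $R_\alpha$. Put $\langle y\rangle=\max(1,|y|)$ and
$$\Phi_\theta(i,y)=e_i(\theta)\langle y\rangle^\theta,\qquad V_\theta=\Phi_\theta-\theta\,\Phi_{-1/2}.$$
For $|y|\ge1$, the mean of $\langle\psi_jy+\xi\rangle$ in regime $j$ is at most $|\psi_jy|(1+C/|y|)$. For $0<|\theta|\le1/2$, the function $z^\theta/\theta$ is increasing and concave. Jensen's inequality and the tangent-line bound give
$$\theta^{-1}\big(\mathbf R\Phi_\theta-\kappa(\theta)\Phi_\theta\big)\le C|y|^{\theta-1},$$
with $C$ uniform in $\theta$ and in $\alpha$ near $\alpha_0$. Using this at $\theta$ and at $-1/2$, we obtain
$$\theta^{-1}\big(\mathbf RV_\theta-\kappa(\theta)V_\theta\big)\le C|y|^{\theta-1}+C|y|^{-3/2}-\big(\kappa(-\tfrac12)-\kappa(\theta)\big)\Phi_{-1/2}.$$
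At $\alpha_0$, $\kappa$ has its strict minimum at 0. So $\kappa(-\frac12)-\kappa(\theta)\ge c$ on a neighbourhood of $(\alpha_0,0)$, which we choose with $|\theta|\le1/4$. The last term then dominates for large $|y|$. Hence there is one $M$, valid on this whole neighbourhood, such that
$$\theta^{-1}\big(\mathbf RV_\theta-\kappa(\theta)V_\theta\big)\le0\qquad(|y|>M).\tag{3.2}$$

Let $\iota$ be the sign of $\theta$, and let $(\alpha,\theta)\to(\alpha_0,0)$ with $\iota$ fixed. Uniformly on $|y|\le M$, we have $\kappa(\theta)^2V_\theta\to1$, while $E_{i,y}[e^{-\iota\eta_1}V_\theta(X_2,Y_2)]$ tends to the value of $E_{i,y}e^{-\iota\eta_1}$ at $\alpha_0$. This limit is continuous in $y$. By Lemma 2.2 it is below 1 if $\iota=1$ and above 1 if $\iota=-1$. On a smaller neighbourhood, therefore,
$$\theta^{-1}\Big(E_{i,y}\big[e^{-\iota\eta_1}V_\theta(X_2,Y_2)\big]-\kappa(\theta)^2V_\theta(i,y)\Big)\le0\qquad(|y|\le M).\tag{3.3}$$
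We may also assume that $\frac12\le\kappa(\theta)\le2$, that $V_\theta\ge\frac12$ when $\theta>0$, and that $0<V_\theta\le2$ when $\theta<0$.

Put $F_0=F_1=1$ and $F_n(i,y)=E_{i,y}e^{-\iota S_{n-1}}$. For $\theta>0$ and $n\ge2$, dropping one nonnegative term of $S_{n-1}$ gives
$$F_n\le\mathbf RF_{n-1},\qquad F_n(i,y)\le E_{i,y}\big[e^{-\iota\eta_1}F_{n-2}(X_2,Y_2)\big].$$
Use the first inequality with (3.2) for $|y|>M$, and the second with (3.3) for $|y|\le M$. Induction yields $F_n\le4\kappa(\theta)^nV_\theta$. For $\theta<0$ both inequalities reverse, and the same induction yields $F_n\ge\frac14\kappa(\theta)^nV_\theta$. Take $\theta=\pm s$. ∎

**Theorem 3.4.** Assume C1–C4, and let $\alpha_c>1$ be a zero of $\gamma$ in $\mathcal I$.

(i) For all $\alpha$ in a neighbourhood of $\alpha_c$,
$$D_\alpha=\frac1{\alpha-1}\,\min_{s\ge0}\,\log\rho(\alpha,s).\tag{3.4}$$

(ii) If $\gamma'(\alpha_c)\ne0$, then $\Lambda'$ is continuous at $\alpha_c$ and $\Lambda''$ jumps. Its limit from the lossy side is smaller by $\gamma'(\alpha_c)^2/\partial_s^2\log\rho(\alpha_c,0)$.

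(iii) If $\gamma(1)<0$ and $\alpha_c$ is the first zero above 1, then $D_\alpha$ also fails to be analytic at some $\alpha_b\in(1,\alpha_c)$.

*Proof.* (i) Where $\gamma(\alpha)\ge0$, the minimum is at $s=0$ and (3.4) is Theorem 3.1. Suppose that $\gamma(\alpha)<0$ and $\alpha$ is close to $\alpha_c$. Then $s=s(\alpha)$ is small and positive. By (2.3) and Lemmas 2.2 and 3.3,
$$Z_n\le C\lambda^n\kappa(s)^n=C\rho(\alpha,s)^n.$$
The transition matrix $r^{(s)}$ has exponent $\partial_s\log\rho(\alpha,s)=0$, so it may be used in (3.1). The sum in (3.1) then equals $s\sum_t\log|\psi_{X_t}|-n\log\kappa(s)+O(1)$. This gives $\log Z_n\ge n\log\rho(\alpha,s)-o(n)$.

(ii) Write $\ell=\log\rho$. On the two sides of $\alpha_c$, $\Lambda$ equals $\ell(\alpha,0)$ and $\ell(\alpha,s(\alpha))$. At $\alpha_c$ these functions have the same first derivative. Their second derivatives are $\ell_{\alpha\alpha}$ and $\ell_{\alpha\alpha}-\ell_{\alpha s}^2/\ell_{ss}$, and $\ell_{\alpha s}=\gamma'(\alpha_c)$.

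(iii) On $[1,\alpha_c]$, $\Lambda_\infty(\alpha)=\ell(\alpha,s(\alpha))$ is analytic, and $\Lambda_\infty(1)<0=\Lambda(1)$. Let $\alpha_b$ be the infimum of those $a\geq1$ for which $\Lambda=\Lambda_\infty$ on $[a,\alpha_c]$. Continuity and (i) give $1<\alpha_b<\alpha_c$. If $\Lambda$ were analytic at $\alpha_b$, the equality would extend to the left of $\alpha_b$. ∎

### C. Orders below one

For $\alpha<1$ we have $1/H_n\ge1$ in (2.3), so an uncertain regime is rewarded. This changes the boundary case, and the noise now enters the sufficient condition.

We use the subadditivity bound
$$p_n(y)^\alpha q_n(y)^{1-\alpha}\le\sum_{x,x'}p(x,y)^\alpha q(x',y)^{1-\alpha}\tag{3.5}$$
and the overlaps
$$\omega_{jj'}(y)=\int f_j(z-\psi_jy)^\alpha g_{j'}(z-\psi_{j'}y)^{1-\alpha}dz.$$
Let $G(\theta,\delta)$ be the $d^2\times d^2$ matrix with entries
$$G_{(i,i'),(j,j')}=p_{ij}^\alpha q_{i'j'}^{1-\alpha}\times\begin{cases}c_j|\psi_j|^\theta,&j=j',\\ \delta,&j\ne j'.\end{cases}$$
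At $\delta=0$ the columns with $j\neq j'$ vanish. Hence its spectral radius $\operatorname{spr}G(\theta,\delta)$ tends to $\rho(\alpha,\theta)$ as $\delta\to0$.

**Theorem 3.5.** Assume C1–C4 and $0<\alpha<1$.

(i) If $\gamma(\alpha)\le0$, then $\alpha$ is lossy.

(ii) Let $f_j=g_j=N(\mu_j,\sigma_j^2)$, so that $\gamma(\alpha)$ does not depend on the $\mu_j$ or $\sigma_j$. If $\gamma(\alpha)>0$, then $\alpha$ is lossless whenever
$$\varrho=\max_{j\ne j'}\min(\sigma_j/\sigma_{j'},\,\sigma_{j'}/\sigma_j)$$
is below a positive threshold that depends only on $\alpha$, the transition matrices and the $\psi_j$.

*Proof.* (i) By (2.3) and Lemma 2.2, $Z_n\ge c\lambda^nE_{R_\alpha}e^{S_{n-2}}$. If $\gamma(\alpha)<0$, the expectation grows exponentially by Lemma 2.3 and the inequality $Ee^{S}\ge1/Ee^{-S}$. If $\gamma(\alpha)=0$, it does so by Lemma 3.3, since $\kappa(-s)>1$.

(ii) Put $\beta=\min(\alpha,1-\alpha)$. We prove that, for $0<s<\beta$,
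$$\Lambda_{\rm loc}(\alpha)\le\log\operatorname{spr}G(-s,\,C_0\varrho^{\beta-s}),\tag{3.6}$$
where $C_0$ depends only on $\alpha$ and the $\psi_j$. This suffices. Since $\gamma(\alpha)>0$, we can choose $s$ with $\rho(\alpha,-s)<\lambda$. Then $\Lambda_{\rm loc}<\log\lambda$ for small $\varrho$, and Proposition 3.2 applies.

For $j\ne j'$, let $\sigma^-\le\sigma^+$ be the two standard deviations, and put $\bar\sigma^2=(1-\alpha)\sigma_j^2+\alpha\sigma_{j'}^2$. Gaussian integration gives
$$\omega_{jj'}(y)=\frac{\sigma_j^{1-\alpha}\sigma_{j'}^\alpha}{\bar\sigma}\exp\Big(-\frac{\alpha(1-\alpha)\big(\mu_j-\mu_{j'}+(\psi_j-\psi_{j'})y\big)^2}{2\bar\sigma^2}\Big).$$
Let $W$ be Gaussian with any mean and with standard deviation at least $\tau$. Bounding either $\omega_{jj'}$ or the density of $W$ by its supremum gives
$$E\,\omega_{jj'}(W)\le C_0\Big(\frac{\sigma^-}{\sigma^+}\Big)^{\beta}\min\Big(1,\frac{\sigma^+}{\tau}\Big)\le C_0\Big(\frac{\sigma^-}{\sigma^+}\Big)^{\beta}\Big(\frac{\sigma^+}{\tau}\Big)^s.\tag{3.7}$$
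The integrand of $\omega_{jj'}(y)$, once normalized, is a Gaussian density in $z$ with standard deviation at least $\sigma^-$.

Insert (3.5) in $T_n(M)$. Fix paths $x,x'$ that disagree exactly at the times $t_1<\dots<t_l$, and let $\sigma_i^\pm$ refer to time $t_i$. Bound $1_{|y_0|\le M}$ by a multiple of the standard normal density. Apart from the transition probabilities, the contribution of $(x,x')$ is at most
$$C_M\,E\Big[1_{|Y_n|\le M}\prod_{i=1}^l\omega_{x_{t_i}x'_{t_i}}(Y_{t_i-1})\Big],$$
where $Y_0\sim N(0,1)$ and $Y$ moves by the normalized kernels.

Set $t_0=0$, $t_{l+1}=n+1$ and $\sigma_0^-=1$. Given the values of $Y$ before time $t_{i-1}$, the variable $Y_{t_i-1}$ is Gaussian with standard deviation at least
$$\tau_i=\sigma^-_{i-1}\prod_{t_{i-1}<t<t_i}|\psi_{x_t}|.$$
Now condition backwards. Bound the conditional mean of the indicator by $C_M\tau_{l+1}^{-s}$, and use (3.7) for the other factors. Each $\sigma_i^+$ and each $1/\sigma_i^-$ acquires one extra power $s$, so the contribution is at most
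$$C_M\,(C_0\varrho^{\beta-s})^l\prod_{t:\,x_t=x_t'}|\psi_{x_t}|^{-s}.$$
Summing over $(x,x')$ with the transition weights gives $C_M$ times a row sum of $G^n$. This proves (3.6). ∎

## IV. Examples

In all three examples the regimes are i.i.d., and $P$ and $Q$ differ only in the regime probabilities.

### A. A two-regime model

Take $\psi_1=2$ and $\psi_2=1/2$, and let regime 1 have probability $1/10$ under $P$ and $1/82$ under $Q$. Then $E\psi_{X_t}^2<1$ in both models, and
$$\rho(\alpha,s)=\frac{82^{\alpha-1}}{10^\alpha}\big(2^s+9^{2-\alpha}2^{-s}\big).$$
So $\gamma(\alpha)$ has the sign of $\alpha-2$, and the lossless orders are exactly $[2,\infty)$. By Theorems 3.1 and 3.4, for any intercepts and variances,
$$D_\alpha=\log82+\frac1{\alpha-1}\times\begin{cases}\log\big[(1+9^{2-\alpha})/10^\alpha\big],&\alpha\ge2,\\[2pt] \log\big[2\cdot3^{2-\alpha}/10^\alpha\big],&\alpha_b\le\alpha\le2.\end{cases}$$
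The noise enters only through the endpoint $\alpha_b\in(1,2)$.

In particular, $D_2=\log1.64$. The importance weight $p_n/q_n$ therefore has second moment $1.64^{\,n+o(n)}$ under $Q$. Summing out the regimes does not improve its exponential growth.

### B. Arbitrarily many transitions

Given $1<\alpha_1<\dots<\alpha_{d-1}$, write
$$-\prod_i(e^{\alpha_i}-z)=\sum_{j=1}^da_jz^{j-1}.$$
The $a_j$ are nonzero and alternate in sign. Choose a positive probability vector $(q_j)$ for which the $a_j/q_j$ are distinct. Put $\psi_j=e^{a_j/q_j}$ and $p_j\propto q_je^j$.

Then $\gamma(\alpha)$ is a positive multiple of $-\prod_i(e^{\alpha_i}-e^\alpha)$. Taking $\alpha=0$ and $\alpha=1$ shows that both models are stable. Lossy and lossless intervals alternate at the prescribed orders, with a second-order transition at each.

### C. Chernoff information

**Proposition 4.1.** For every $N\ge1$ there are two strictly stationary three-regime models (1.1), with finite $N$-th moments, such that:

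(i) all orders near $1/2$ are lossless, and the Chernoff information $-\inf_{0<\alpha<1}\Lambda(\alpha)$ equals that of the regime sequences;

(ii) $D_\alpha$ is not differentiable at some point of $(0,1/2)$.

*Proof.* Take $\psi=(\frac12,-\frac12,256)$ and $\mu_j=0$. Let the regime probabilities be $(a,b,w)$ under $P$ and $(b,a,w)$ under $Q$, with $0<b,w\le1/8$. We choose $w$, then the variances, and finally $b$.

Choose $w$ with $256^Nw+2^{-N}<1$. Then $E|\psi_{X_t}|^N<1$, which gives stationary versions with the stated moments. Next choose the variances so that $\delta=C_0\varrho^{1/4}\le w/48$, where $C_0$ is the constant of (3.6) at $\alpha=1/2$. Every row sum of $G(-\frac14,\delta)$ is at most $w/4+3\sqrt b+6\delta$. So for all small $b$,
$$\Lambda_{\rm loc}(\tfrac12)\le\log(w/2).\tag{4.1}$$
On the other hand, $\lambda(\alpha)=w+a^\alpha b^{1-\alpha}+b^\alpha a^{1-\alpha}\ge w$. By Proposition 3.2 and continuity, $\Lambda=\log\lambda$ near $1/2$. Since $\Lambda\ge\log\lambda\ge\log\lambda(\frac12)$ on $(0,1)$, this proves (i).

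Keep only the regime path $(1,\dots,1)$ in $p_n$ and only $(2,\dots,2)$ in $q_n$. Jensen's inequality gives $\Lambda(\alpha)\ge\log a-\alpha K$. Here $K$ is the Kullback–Leibler rate between two stable autoregressions, so it is finite and independent of $b$. Since $a\ge3/4$, there is $\alpha_0\in(0,\frac12)$, independent of $b$, with $\Lambda(\alpha_0)\ge\log\frac12$.

Now take $b$ so small that (4.1) holds, $\lambda(\alpha_0)<\frac12$, and $|(\log\lambda)'|\le1$ on $[\alpha_0,\frac12]$. Then $\Lambda_{\rm loc}-\log\lambda$ is positive at $\alpha_0$ and negative at $\frac12$. It therefore vanishes at some $\alpha_*$ between them.

Suppose that $\Lambda$ were differentiable at $\alpha_*$. The convex functions $\Lambda_{\rm loc}$ and $\log\lambda$ both touch $\Lambda$ from below there, so they would share its tangent line, whose slope is at least $-1$. Then
$$\Lambda_{\rm loc}(\tfrac12)\ge\log w-\tfrac12>\log(w/2),$$
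contrary to (4.1). ∎

## V. Computational Issues

Fuh et al. (2021) replace $e^{\Lambda(\alpha)}$ by a one-step stationary average $J^\alpha$. In Example IV-A this is the stationary mean, over $y_0$, of $\int p_1^\alpha q_1^{1-\alpha}dy_1$. For $\alpha>1$ it is strictly below $\lambda(\alpha)$, because $H_1>1$. The approximation therefore underestimates the rate at every $\alpha\ge2$.

One might instead compute the exact growth rate after restricting the observations to $[-M,M]$. This also fails, however large $M$ is. Given the regimes and innovations, $Y_n$ is affine in $y_0$ with slope $\Pi=\prod_t\psi_{X_t}$. So the set of $|y_0|\le M$ with $|Y_n|\le M$ has length at most $2M|\Pi|^{-s}$ for each $s\in[0,1]$. By (2.3),
$$\Lambda_{\rm loc}(\alpha)\le\min_{0\le s\le1}\log\rho(\alpha,-s)\qquad(\alpha>1).$$
The right side is strictly below $\Lambda(\alpha)$ whenever $\gamma(\alpha)>0$. In Example IV-A we have $D_3=1.005\ldots$, while every truncation gives less than $0.791$.

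## VI. Conclusion

For orders $\alpha\ge1$, the sign of one Lyapunov exponent decides whether hiding the regime reduces the Rényi divergence rate. That exponent belongs to the tilted model, so stability of the two models being compared does not settle the question. Positive transitions, Gaussian noise and finite moments also do not ensure that the rate is smooth in $\alpha$.

Three questions are left open. We have not located $\alpha_b$ or determined the order of the transition there. For $\alpha<1$ and a given noise law, we have no explicit description of the lossless orders. Finally, formula (3.4) is proved only for scalar first-order models. Its natural extension would replace $\kappa(s)$ by the growth rate of $E\|A_{X_n}\cdots A_{X_1}\|^s$.

## Appendix

### Proof of Proposition 3.2

Write $\zeta_n(y_0;y_{1:n})=p_n^\alpha q_n^{1-\alpha}$, with $\zeta_0=1$. Positivity of the transition matrices gives, uniformly in all arguments,
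$$\zeta_{n+l}(y_0;y_{1:n+l})\asymp\zeta_n(y_0;y_{1:n})\,\zeta_l(y_n;y_{n+1:n+l}).\tag{A.1}$$
The function $\zeta_1$ is positive and continuous. It is also bounded: directly for $\alpha\le1$, and by (2.3) for $\alpha>1$.

Fix $M$ and write $T_n=T_n(M)$. Then $T_{n+l+1}\ge cT_nT_l$ and $0<T_n\le C\max(1,\lambda)^n$. By Fekete's lemma, $n^{-1}\log T_n$ has a finite limit, bounded above uniformly in $M$. Hölder's inequality makes this limit convex in $\alpha$. Hence $\Lambda_{\rm loc}$ is finite and convex.

Put $\Lambda_0=\log\lambda$ for $\alpha<1$ and $\Lambda_0=\Lambda_\infty$ for $\alpha>1$. Put $s=\max(s(\alpha),0)$.

*Lower bound.* By (A.1), $Z_{n+1}\ge cT_n$. Also $\liminf n^{-1}\log Z_n\ge\Lambda_0$. For $\alpha<1$ this follows from (2.3). For $\alpha>1$ it follows from (3.1) with $r'=r^{(s)}$, whose exponent is nonnegative and is zero when $s>0$.

*Upper bound.* Let $O_n(y_0)$ be the integral of $\zeta_n$ over $|y_1|,\dots,|y_n|>M$, with $O_0=1$. We claim that for each $\epsilon>0$ and all large $M$,
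$$O_n(y_0)\le C(y_0)\,e^{n(\Lambda_0+\epsilon)},\tag{A.2}$$
where $C(\cdot)$ is locally bounded, and bounded if $\alpha<1$.

For $\alpha>1$, take $\Phi_s(i,y)=e_i(s)\max(1,|y|)^s$ and the transition operator $\mathbf R$ of $R_\alpha$. By dominated convergence, $\mathbf R\Phi_s\le e^\epsilon\kappa(s)\Phi_s$ on $|y|>M$ once $M$ is large. So the $R_\alpha$-probability of staying outside $[-M,M]$ at times $1,\dots,n$ is at most $C(y_0)(e^\epsilon\kappa(s))^n$. Now (2.3) and $H_n\ge1$ give (A.2).

For $\alpha<1$, all overlaps are at most 1, and $\omega_{jj}=c_j$. Given $\delta>0$, for large $M$ we have $\omega_{jj'}(y)\le\delta$ whenever $j\ne j'$ and $|y|>M$. Integrating (3.5) backwards gives $O_n\le C\|G(0,\delta)^{n-1}\|$. Since $\operatorname{spr}G(0,\delta)\to\lambda$ as $\delta\to0$, (A.2) follows.

Split each path at its first and last visits to $[-M,M]$ after time 0. By (A.1) and the boundedness of $\zeta_1$,
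$$Z_n\le O_n(y_0)+C\sum_{1\le t\le t'\le n}O_{t-1}(y_0)\;T_{t'-t}\;\sup_{|y|\le M}O_{n-t'}(y).$$
Thus $\limsup n^{-1}\log Z_n\le\max(\Lambda_{\rm loc},\Lambda_0+\epsilon)$. Letting $\epsilon\to0$ proves the formulas. At $\alpha=1$ we have $Z_n=1$, and convexity of $\Lambda$ follows from Hölder's inequality.

Finally, let $\alpha<1$, and let $\pi_P,\pi_Q$ be the stationary densities of $Y_0$, which are positive. For the stationary versions, the Rényi integral is within constant factors of
$$\int\pi_P(y_0)^\alpha\pi_Q(y_0)^{1-\alpha}Z_n(y_0)\,dy_0 .$$
The weight has finite positive mass. The upper bound above is uniform in $y_0$, and the lower bound passes to the integral by Fatou's lemma. ∎
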